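\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\uL}{\mathrm{L}}
\newcommand{\uR}{\mathrm{R}}
\newcommand{\un}[1]{^{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exact Rank Estimation for Tensor Completion\\ of Any Order in the Tensor-Train Format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vermeylen, Olikier, Absil, and Van Barel (2023) estimate the tensor-train rank of a tensor from contractions of the gradient at a stationary point of lower rank. We show that the identity behind their method can fail, and we prove the correct one. It holds in any order, for almost every tensor of a given rank, and at all stationary points simultaneously. We then pass from full data to completion, where the method was supported by experiments only. For an incoherent, nondegenerate $n\times\dots\times n$ tensor of fixed order, the method returns the exact rank from $O(n\log^2 n)$ noisy entries, at every incoherent, well-conditioned, approximately stationary point of the sampled problem. This sample size is optimal up to the logarithms.
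\end{abstract}

\section{Introduction}
We study the choice of the rank in the \emph{low-rank tensor completion problem} (LRTCP)
\begin{equation}\label{eq:LRTCP}
\min_{X\in\M_r} f_\Omega(X),\qquad f_\Omega(X):=\tfrac12\|(X-A-E)_\Omega\|^2 .
\end{equation}
Here $A\in\R^{n_1\times\dots\times n_d}$ is nonzero and unknown, $d\ge3$, $n_i\ge2$, and $E$ is noise. The subscript $\Omega$ sets the entries outside the sampling set $\Omega$ to zero, $\|\cdot\|$ is the Frobenius norm, and $\M_r$ is the set of tensors of tensor-train (TT) rank $r$.

A \emph{tensor-train decomposition} (TTD) \cite{Oseledets} expresses each entry as a product of matrices, called the slices of the cores $X_i$:
\[
X(j_1,\dots,j_d)=X_1(j_1)\cdots X_d(j_d),\qquad X_i(j)\in\R^{r_{i-1}\times r_i},\quad r_0=r_d=1 .
\]
The smallest possible $r_i$ is the rank of the unfolding $X\un{i}\in\R^{n_1\cdots n_i\times n_{i+1}\cdots n_d}$, and these ranks form the \emph{TT-rank} $r=(r_1,\dots,r_{d-1})$. Throughout, $r$ is the TT-rank of $X\neq0$ and $r'$ is that of $A$.

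Since $r'$ is unknown, Vermeylen, Olikier, Absil, and Van Barel \cite{VOAV} propose to solve \eqref{eq:LRTCP} for a small $r$ and to read off $r'-r$ from the gradient. Contracting a tensor $Y$ with the orthogonalized cores of $X$ in all modes except $i$ and $i+1$ gives a small matrix $G_i(Y)$. Their main result \cite[Proposition~2]{VOAV} states for $d=3$ that
\begin{equation}\label{eq:old}
\rank G_i(X-A)=r_i'-r_i
\end{equation}
at every stationary point $X$ of the problem with full, noiseless data. The same identity is stated for higher orders in \cite[Proposition~3.3]{VV}. For the LRTCP, both papers apply to $G_i(\nabla f_\Omega(X))$ the \emph{estimated rank}
\begin{equation}\label{eq:est}
\tilde r_s(B):=\argmax_{1\le j\le s}\frac{\sigma_j(B)-\sigma_{j+1}(B)}{\sigma_j(B)},\qquad s<\rank B,
\end{equation}
which is adapted from \cite{GaoAbsil}, and assess the outcome numerically.

This paper has two main results.
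\begin{itemize}
\item Identity \eqref{eq:old} is false in general. Theorem~\ref{thm:exact} shows that, for all orders and mode sizes and for almost every $A\in\M_{r'}$,
\[
r_i+\rank G_i(X-A)=\min\{r_i',\ r_{i-1}n_i,\ n_{i+1}r_{i+1}\}
\]
at every stationary point of every rank. Repeating the estimate therefore reaches $r'$ in a logarithmic number of rounds.
\item Theorem~\ref{thm:sampled} shows that the unmodified rule \eqref{eq:est} is exact for the LRTCP with $O(n\log^2n)$ noisy entries, under incoherence and conditioning assumptions. The point $X$ may depend on the samples in any way, may be far from $A$, and needs to be stationary only approximately. By Proposition~\ref{prop:lower}, no method succeeds on the same class of tensors with $o(n)$ entries.
\end{itemize}

We are not aware of an earlier guarantee for rank estimation at arbitrary stationary points of \eqref{eq:LRTCP}. The rank bounds in \cite{AWA} start from an exact completion of the data. Riemannian completion with known rank is analyzed in \cite{CLX} for about $n^{d/2}$ entries. Nearly linear sample sizes for estimating $A$ are known for a norm-constrained estimator with no known efficient algorithm \cite{GPY}, and for contractions with vectors supplied as side information \cite{YuXi}. Ratio rules related to \eqref{eq:est} are consistent in factor models \cite{AH}, including tensor time series with missing entries \cite{CenLam}. With full data, \cite{Furman} shows that the non-optimal minimum-norm critical points of a tree tensor network with a realizable target are rank deficient. Our concern is what such points of lower rank reveal about $r'$.

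Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:LRTAP} gives counterexamples to \eqref{eq:old}. Section~\ref{sec:param} parametrizes all tensors that have a given stationary point. The two theorems are proved in Sections~\ref{sec:exact} and~\ref{sec:sampled}. Section~\ref{sec:examples} treats Gaussian cores and the lower bound.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|_2$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\dots$ for singular values, continued by zeros. For a core $W$, the matrix $W^\uR$ has the slices stacked vertically and $W^\uL$ has them side by side. We use the following standard facts \cite{Oseledets,HRS,LOV}.
\begin{itemize}
\item The set $\M_r$ is nonempty if and only if $r_i\le r_{i-1}n_i$ and $r_{i-1}\le n_ir_i$ for all $i$. Such an $r$ is called \emph{feasible}, and $\M_r$ is then a smooth manifold with
\begin{equation}\label{eq:dim}
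\dim\M_r=\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{i=1}^{d-1}r_i^2 .
\end{equation}

\item Every $X\in\M_r$ satisfies $X\un{i}=L_iQ_iR_i$ for $1\le i<d$, where $Q_i\in\R^{r_i\times r_i}$ is invertible, $L_i$ has rows $X_1'(j_1)\cdots X_i'(j_i)$, and $R_i$ has columns $X_{i+1}''(j_{i+1})\cdots X_d''(j_d)$. The matrices $L_i$ and $(X_i')^\uR$ have orthonormal columns, and $R_i$ and $(X_{i+1}'')^\uL$ have orthonormal rows. We put $L_0=R_d=Q_d=1$ and $X_d'(j):=Q_{d-1}X_d''(j)$, so that $X_1',\dots,X_d'$ is a TTD of $X$.

\item Let $Y_i[j]$ be the $n_1\cdots n_{i-1}\times n_{i+1}\cdots n_d$ matrix obtained by fixing index $i$ of $Y$ to $j$. Define $Y_i[j,k]$ likewise by fixing the indices $i$ and $i+1$. Given $X$, let $S_i(Y)$ be the core with slices $L_{i-1}^\top Y_i[j]R_i^\top$, and let
\[
G_i(Y):=\big[L_{i-1}^\top Y_i[j,k]R_{i+1}^\top\big]_{j,k}\in\R^{r_{i-1}n_i\times n_{i+1}r_{i+1}},\qquad 1\le i<d .
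\]
The singular values of $G_i(Y)$ do not depend on the chosen bases. For $d=3$, $G_1$ and $G_2$ are the two matrices of \cite{VOAV}, up to permutations. The slices of $S_i(X)$ are $X_i'(j)Q_i$, which equals $Q_{i-1}X_i''(j)$ if $i>1$. Moreover,
\begin{equation}\label{eq:GS}
G_i(X)=(X_i')^\uR Q_i(X_{i+1}'')^\uL,\quad
\big((X_i')^\uR\big)^\top G_i(Y)=S_{i+1}(Y)^\uL,\quad
G_i(Y)\big((X_{i+1}'')^\uL\big)^\top=S_i(Y)^\uR .
\end{equation}

\item The tangent space to $\M_r$ at $X$ is the sum over $i$ of the spaces of tensors $Y$ with $Y_i[j]=L_{i-1}W(j)R_i$ for some core $W$. It is also an orthogonal sum of one subspace of each of them. Its orthogonal projector $\mathcal P_X$ thus satisfies $\mathcal P_XX=X$ and
\begin{equation}\label{eq:proj}
\max_i\|S_i(Y)\|^2\le\|\mathcal P_XY\|^2\le\sum_{i=1}^d\|S_i(Y)\|^2 .
\end{equation}
\end{itemize}

\section{Low-Rank Tensor Approximation}\label{sec:LRTAP}
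With full, noiseless data, \eqref{eq:LRTCP} becomes the \emph{low-rank tensor approximation problem} (LRTAP)
\[
\min_{X\in\M_r}f(X),\qquad f(X):=\tfrac12\|X-A\|^2,\qquad \nabla f(X)=X-A .
\]
We call $X\in\M_r$ \emph{stationary for $A$} if $\mathcal P_X(X-A)=0$. By \eqref{eq:proj}, this means that $S_i(A)=S_i(X)$ for all $i$. It implies $\langle X,A\rangle=\|X\|^2$.

Identity \eqref{eq:old} fails in two ways. First, $G_i$ can be too small. If $A$ has size $4\times2\times4$, $r'=(4,4)$, and $r=(1,1)$, then \eqref{eq:old} assigns rank $3$ to a $4\times2$ matrix. Second, for $2\le q\le\min_in_i$, let
\begin{equation}\label{eq:diag}
A=\sum_{j=1}^q2^{-j}e_j\otimes\dots\otimes e_j,\qquad X=\tfrac12\,e_1\otimes\dots\otimes e_1 .
\end{equation}
By the Eckart--Young theorem for $A\un{1}$, $X$ is a global minimizer of rank $(1,\dots,1)$. The matrix $G_i(X-A)$ is obtained by fixing $d-2\ge1$ indices of $X-A$ to $1$, so it is zero. Yet $r_i'-r_i=q-1$ for every $i$. The proof in \cite{VOAV} uses that the middle core of $A$ keeps rank $r_1'$ after contraction with the last core of $X$, and \eqref{eq:diag} violates this.

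\section{Parametrization and Tangent Cone}\label{sec:param}
We now fix $X$ and describe all $A$ for which it is stationary. In a suitable TTD of $A$, the conditions are linear.

\begin{lemma}\label{lem:form}
A tensor $X\in\M_r$ is stationary for $A\in\M_{r'}$ if and only if $s_i:=r_i'-r_i\ge0$ for all $i$ and $A$ has a TTD with slices
\begin{equation}\label{eq:form}
A_i(j)=\begin{bmatrix}X_i'(j)&U_i(j)\\ V_i(j)Q_i^{-1}&Z_i(j)\end{bmatrix}\in\R^{(r_{i-1}+s_{i-1})\times(r_i+s_i)},
\end{equation}
where $s_0=s_d=0$, blocks of size zero are omitted, and
\begin{equation}\label{eq:orth}
\big((X_i')^\uR\big)^\top U_i^\uR=0,\qquad V_{i+1}^\uL\big((X_{i+1}'')^\uL\big)^\top=0,\qquad 1\le i<d .
\end{equation}
In that case $G_i(A-X)=U_i^\uR V_{i+1}^\uL$.
\end{lemma}

\begin{proof}
Take a TTD of $A$ with sizes $r'$, and let $A\un{i}=A_{\le i}A_{>i}$ be the induced factorization. Put $B_i:=L_i^\top A_{\le i}$ and $C_i:=A_{>i}R_i^\top$ for $1\le i<d$, and $B_0=C_d=1$. Then
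\begin{equation}\label{eq:rec}
B_i=\sum_jX_i'(j)^\top B_{i-1}A_i(j)\quad(i<d),\qquad
C_{i-1}=\sum_jA_i(j)C_iX_i''(j)^\top\quad(i>1),
\end{equation}
and stationarity reads
\begin{equation}\label{eq:stat}
B_{i-1}A_i(j)C_i=X_i'(j)Q_i\qquad\text{for all }i,j .
\end{equation}

Assume \eqref{eq:stat}. Multiplying by $X_i'(j)^\top$ and summing over $j$ gives $B_iC_i=Q_i$ for $1\le i<d$. Hence $r_i\le r_i'$, and $\R^{r_i'}$ is the direct sum of the range of $C_i$ and the kernel of $B_i$. Let $K_i$ be the invertible matrix formed by $C_iQ_i^{-1}$ followed by a basis of that kernel, and let $K_0=K_d=1$. Replacing $A_i(j)$ by $K_{i-1}^{-1}A_i(j)K_i$ preserves $A$ and replaces $B_i$ and $C_i$ by $B_iK_i$ and $K_i^{-1}C_i$. We may therefore assume that
\begin{equation}\label{eq:BC}
B_i=\begin{bmatrix}I&0\end{bmatrix},\qquad C_i=\begin{bmatrix}Q_i\\0\end{bmatrix}.
\end{equation}
Now \eqref{eq:stat} says that the upper left block of $A_i(j)$ is $X_i'(j)$, which is \eqref{eq:form}. The zero blocks in \eqref{eq:BC}, inserted into \eqref{eq:rec}, give \eqref{eq:orth}.

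Conversely, assume \eqref{eq:form} and \eqref{eq:orth}. Induction in \eqref{eq:rec}, upward for $B_i$ and downward for $C_i$, gives \eqref{eq:BC}, and \eqref{eq:stat} follows.

Finally, block $(j,k)$ of $G_i(A)$ is
\[
B_{i-1}A_i(j)A_{i+1}(k)C_{i+1}=X_i'(j)X_{i+1}'(k)Q_{i+1}+U_i(j)V_{i+1}(k),
\]
and the first term is block $(j,k)$ of $G_i(X)$.
\end{proof}

It is also asserted in \cite[Proposition~2]{VOAV} that $\nabla f(X)$ lies in the tangent cone at $X$ to the variety of tensors of TT-rank at most $r'$. For $d=3$, Lemma~\ref{lem:form} confirms this for every $A$. Indeed, multiplying $V_2$ and $V_3$ by $t\in\R$ yields a TTD of $X+t(A-X)$, so this whole line lies in the variety.

The assertion does not extend to $d=4$. If $A(j_1,\dots,j_4)=\delta_{j_1j_2}\delta_{j_3j_4}$ with all $n_i=2$, then $X=e_1^{\otimes4}$ is stationary and $r_2'=1$. Every tangent vector to the set $\{Y:\rank Y\un{2}=1\}$ at $X$ vanishes at $(2,2,2,2)$, whereas $X-A$ does not.

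\section{Rank Estimation}\label{sec:exact}
Theorem~\ref{thm:exact} is our result for the LRTAP. Its last part, and all of Section~\ref{sec:sampled}, use the following measure of nondegeneracy:
\[
\beta(A):=\min_{1\le i\le d}\ \min_{y,z}\Big(\sum_j\big(y^\top A_i[j]z\big)^2\Big)^{1/2}.
\]
Here $y$ and $z$ are unit vectors in the column space of $A\un{i-1}$ and the row space of $A\un{i}$, respectively, with $y=\pm1$ for $i=1$ and $z=\pm1$ for $i=d$. The tensor \eqref{eq:diag} has $\beta(A)=0$.

\begin{lemma}\label{lem:beta}
Let $X\ne0$ be arbitrary and $c:=|\langle X,A\rangle|/(\|X\|\|A\|)$. Then $\sigma_{r_i'}(G_i(A))\ge c^2\beta(A)^2/\|A\|$ and $\rank G_i(A)\le r_i'$.
\end{lemma}

\begin{proof}
We have $G_i(A)=\bar L^\top A\un{i}\bar R^\top$, where, up to permutations, $\bar L=I_{n_i}\otimes L_{i-1}$ and $\bar R=I_{n_{i+1}}\otimes R_{i+1}$. A compact SVD $A\un{i}=Y\Sigma Z^\top$ gives
\[
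G_i(A)=F\Sigma^{-1}F',\qquad F:=\bar L^\top A\un{i}Z,\qquad F':=Y^\top A\un{i}\bar R^\top ,
\]
so the rank is at most $r_i'$. Let $P$ be the orthogonal projector onto the column space of $A\un{i-1}$. Since
\[
|\langle X,A\rangle|=|\langle PX\un{i-1},A\un{i-1}\rangle|\le\|PL_{i-1}\|_2\|X\|\|A\|,
\]
the range of $L_{i-1}$ contains a unit vector $y$ with $\|Py\|\ge c$. Also $PA_i[j]=A_i[j]$. For every unit vector $v$, it follows that
\[
\|Fv\|^2=\sum_j\|L_{i-1}^\top A_i[j]Zv\|^2\ge\sum_j\big((Py)^\top A_i[j]Zv\big)^2\ge c^2\beta(A)^2 .
\]
Thus $\sigma_{r_i'}(F)\ge c\beta(A)$. Reversing the order of the modes gives the same bound for $F'$, and $\|\Sigma\|_2\le\|A\|$ completes the proof.
\end{proof}

The next proof counts the dimension of the set of pairs $(X,A)$, as is done for data that are generic in the ambient space in \cite{ED}. Our $A$ is confined to $\M_{r'}$, and Lemma~\ref{lem:form} is what makes the count possible there. We use two facts from \cite[Sections~2.8 and~9.3]{BCR}. First, if all fibers of a continuous semialgebraic surjection $S\to T$ have dimension at least $k$, then $\dim S\ge\dim T+k$; if all have dimension at most $k$, then $\dim S\le\dim T+k$. Second, a semialgebraic set has the same dimension as its Zariski closure.

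\begin{theorem}\label{thm:exact}
For every feasible $r'$ there is a semialgebraic set $\mathcal E\subset\M_{r'}$ with $\dim\mathcal E<\dim\M_{r'}$ such that the following holds. Let $A\in\M_{r'}$, and let $X$ be any stationary point for $A$, of any rank $r$.
\begin{enumerate}
\item We have $r\le r'$ and, for $1\le i<d$,
\begin{equation}\label{eq:new}
r_i+\rank G_i(\nabla f(X))\le\min\{r_i',\ r_{i-1}n_i,\ n_{i+1}r_{i+1}\}.
\end{equation}
\item If $A\notin\mathcal E$, then \eqref{eq:new} is an equality for all $i$. Random cores of sizes $r'$ with a joint density give $A\in\M_{r'}\setminus\mathcal E$ almost surely.
\item If $\beta(A)>0$, then both sides of \eqref{eq:new} equal $r_i'$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:orth}, the $s_i$ columns of $U_i^\uR$ range freely over a space of dimension $r_{i-1}n_i-r_i$. The $s_i$ rows of $V_{i+1}^\uL$ range freely over a space of dimension $n_{i+1}r_{i+1}-r_i$. The largest possible rank of $U_i^\uR V_{i+1}^\uL$ is therefore
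\[
g_i:=\min\{s_i,\ r_{i-1}n_i-r_i,\ n_{i+1}r_{i+1}-r_i\}.
\]
Together with Lemma~\ref{lem:form}, this proves the first part.

For the second part, fix a feasible $r\le r'$ and an index $i$. Let $\mathcal I$ be the set of pairs $(X,A)\in\M_r\times\M_{r'}$ such that $X$ is stationary for $A$ and \eqref{eq:new} is strict. It is semialgebraic by the Tarski--Seidenberg theorem. Fix $X$ and its orthogonalized cores. The parameters $(U,V,Z)$ in \eqref{eq:form} that satisfy \eqref{eq:orth} form a vector space of dimension
\[
\pi:=\sum_{l=1}^dn_l(r_{l-1}'r_l'-r_{l-1}r_l)-2\sum_{l=1}^{d-1}r_ls_l .
\]
Let $\mathcal D$ be the subset on which $A\in\M_{r'}$ and $\rank(U_i^\uR V_{i+1}^\uL)<g_i$. It lies in a proper algebraic subset, so $\dim\mathcal D\le\pi-1$. By Lemma~\ref{lem:form}, the map $(U,V,Z)\mapsto A$ sends $\mathcal D$ onto the fiber $\mathcal I_X$ of $\mathcal I$ over $X$.

The group $\prod_l\mathrm{GL}(s_l)$ acts on $\mathcal D$ by
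\[
U_l(j)\mapsto U_l(j)H_l,\qquad V_l(j)\mapsto H_{l-1}^{-1}V_l(j),\qquad Z_l(j)\mapsto H_{l-1}^{-1}Z_l(j)H_l ,
\]
and the action preserves $A$. It is free, because it multiplies $A_{\le l}$, which has full column rank, by $\mathrm{diag}(I,H_l)$. All fibers of $\mathcal D\to\mathcal I_X$ thus have dimension at least $\sum_ls_l^2$, and $\dim\mathcal I_X\le\pi-1-\sum_ls_l^2$. By \eqref{eq:dim} and $(r_l')^2=r_l^2+2r_ls_l+s_l^2$,
\[
\dim\mathcal I\le\dim\M_r+\pi-1-\sum_ls_l^2=\dim\M_{r'}-1 .
\]
Let $\mathcal E$ be the union, over the finitely many $r$ and $i$, of the projections of $\mathcal I$ to $\M_{r'}$. Then $\dim\mathcal E<\dim\M_{r'}$, and equality holds in \eqref{eq:new} outside $\mathcal E$. Some polynomial vanishes on $\mathcal E$ but not on all of $\M_{r'}$. As a polynomial in the cores it is nonzero, and so is some minor of size $r_l'$ of each $A\un{l}$. This gives the statement on random cores.

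For the third part, $\langle X,A\rangle=\|X\|^2>0$, so Lemma~\ref{lem:beta} gives $\rank G_i(A)=r_i'$. By \eqref{eq:GS} and \eqref{eq:orth}, the two terms of $G_i(A)=G_i(X)+U_i^\uR V_{i+1}^\uL$ have orthogonal column spaces and orthogonal row spaces. Their ranks therefore add up to $r_i'$.
\end{proof}

When the modes are small, one estimate is limited by the size of $G_i$. Repetition removes this limit.

\begin{corollary}
Let $A\in\M_{r'}\setminus\mathcal E$ and $\nu:=\min_in_i$. Start from a feasible $r\le r'$, for instance $(1,\dots,1)$. In each round, choose any stationary $X\in\M_r$ and increase every $r_i$ by $\rank G_i(\nabla f(X))$. Such an $X$ always exists, and $r=r'$ after $\lceil\log_\nu\max_ir_i'\rceil$ rounds.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}, a round replaces $r_i$ by the right-hand side of \eqref{eq:new}. No entry decreases, so the new rank is again feasible. Since $r'$ is feasible, induction gives $r_i'\ge r_i\ge\min\{r_i',\nu^t\}$ after $t$ rounds.

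For existence, let $X$ minimize $f$ over the closed set of tensors of TT-rank at most $r$. Then $X$ is nonzero and stationary, of some rank $\rho\le r$. Suppose that $\rho\ne r$, and among the indices with $\rho_i<r_i$ choose one with smallest $\rho_i$. Keeping $L_{i-1}$ and $R_{i+1}$ and adding a rank-one matrix to $G_i(X)$ keeps the TT-rank at most $r$. Optimality thus forces $G_i(\nabla f(X))=0$. As $\rho_i<r_i'$, Theorem~\ref{thm:exact} gives $\rho_i=\rho_{i-1}n_i$ or, symmetrically, $\rho_i=n_{i+1}\rho_{i+1}$. In the first case $\rho_{i-1}<\rho_i$, so $\rho_{i-1}=r_{i-1}$ and $\rho_i=r_{i-1}n_i\ge r_i$, a contradiction.
\end{proof}

\section{Rank Estimation from Samples}\label{sec:sampled}
Theorem~\ref{thm:sampled} is our result for the LRTCP. It rests on two lemmas, which bound the sampling error from above and from below.

Let $n_1=\dots=n_d=n$ and $N:=n^d$. Each index $\omega$ belongs to $\Omega$ independently with probability $p$. We write $\delta_\omega$ for its indicator and $m:=pN$ for the expected sample size. A single parameter $\kappa\ge2$, which may grow with $n$, bounds all other quantities. A tensor is \emph{$\kappa$-incoherent} if, in each mode, the orthogonal projector onto the span of its fibers has diagonal entries at most $\kappa/n$. We assume the following.
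\begin{itemize}
\item[(A1)] The tensor $A$ is $\kappa$-incoherent, normalized to $\|A\|=1$, and $\beta(A)\ge1/\kappa$.
\item[(A2)] The entries of $E$ are centered and independent of each other and of $\Omega$, with $\Ex\exp(\sqrt N|E(\omega)|/\kappa)\le3$.
\item[(A3)] $n\ge\kappa^b$ and $\kappa^bn\log^2n\le m\le N/2$, where $b$ is a sufficiently large constant depending only on $d$.
\end{itemize}
The root mean square entry of $A$ is $N^{-1/2}$, so (A2) allows noise larger than the signal. It also allows $E=0$. The points $X$ are taken from
\[
\mathcal X:=\{X\neq0: X\text{ is $\kappa$-incoherent},\ \|X\|\le\kappa,\ \sigma_{r_i}(X\un{i})\ge1/\kappa\text{ for }1\le i<d\}.
\]
Membership in $\mathcal X$ can be checked without knowing $A$. The sampling error at $X$ is
\[
\Delta:=p^{-1}\nabla f_\Omega(X)-(X-A),\qquad
\Delta(\omega)=p^{-1}\big((\delta_\omega-p)(X-A)(\omega)-\delta_\omega E(\omega)\big).
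\]

We write $x\lesssim y$ if $x\le\kappa^Cy$, where $C$ depends only on $d$ and not on $b$. Constants in $O(\cdot)$ in this section depend only on $d$. Taking traces shows that the fiber spaces of a $\kappa$-incoherent tensor have dimension at most $\kappa$, so its TT-ranks are at most $\kappa^d$. Unit vectors in these spaces have entries of modulus at most $\sqrt{\kappa/n}$. Expanding in orthonormal bases, a tensor $Y$ in the tensor product of $l\ge1$ such spaces therefore satisfies
\begin{equation}\label{eq:hull}
Y\in\kappa^ln^{-l/2}\|Y\|\cdot\mathrm{conv}\big\{w_1\otimes\dots\otimes w_l: w_1,\dots,w_l\in\{\pm1\}^n\big\}.
\end{equation}
This applies to $A$, to $X\in\mathcal X$, to the columns of $L_i$, and to the rows of $R_i$.

The convex hull in \eqref{eq:hull} was used for completion in \cite{GPY}. The norm $\|\cdot\|_\circ$ below is a variant of the incoherent spectral norm of \cite{YZ}, where about $n^{3/2}$ entries are needed. We bound it by the light--heavy decomposition of Kahn and Szemer\'edi \cite{FKS,FO}; see \cite{ZZ} for its use with the unrestricted spectral norm of a tensor.

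\begin{lemma}\label{lem:upper}
With probability $1-O(n^{-3})$, we have $\|G_i(\Delta)\|_2\lesssim\sqrt{n\log n/m}$ for all $X\in\mathcal X$ and all $i$.
\end{lemma}

\begin{proof}
Fix $i$ and put $D:=m/n\ge\log n$. Let $\|Y\|_\circ$ be the maximum of $|\langle Y,T\rangle|$ over the test tensors
\[
T=w_1\otimes\dots\otimes w_{i-1}\otimes u\otimes v\otimes w_{i+2}\otimes\dots\otimes w_d,\qquad w_l\in\{\pm1\}^n,\quad\|u\|=\|v\|=1 .
\]
Let the variables $\zeta_\omega$ be independent of each other and of $\Omega$, with $\Ex e^{|\zeta_\omega|}\le3$, and let $\Xi(\omega):=\delta_\omega\zeta_\omega-p\Ex\zeta_\omega$. We claim that
\begin{equation}\label{eq:claim}
\|\Xi\|_\circ=O(\sqrt{D\log n})\quad\text{with probability }1-O(n^{-3}).
\end{equation}

The claim implies the lemma. The norm $\|\cdot\|_\circ$ is invariant under entrywise multiplication by a rank-one sign tensor. Apply \eqref{eq:claim} with $\zeta_\omega=1$ and with $\zeta_\omega=\sqrt NE(\omega)/\kappa$, and apply \eqref{eq:hull} to $X$ and $A$. This gives $\|\Delta\|_\circ\lesssim p^{-1}N^{-1/2}\sqrt{D\log n}$ for all $X\in\mathcal X$. The matrix $G_i(\Delta)$ consists of $\lesssim1$ submatrices of size $n\times n$, one for each column of $L_{i-1}$ and row of $R_{i+1}$. Applying \eqref{eq:hull} to these columns and rows yields
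\[
\|G_i(\Delta)\|_2\lesssim nN^{-1/2}\|\Delta\|_\circ\lesssim\sqrt{n\log n/m}.
\]

To prove \eqref{eq:claim}, restrict $u$ and $v$ to a $1/4$-net of the unit sphere with at most $9^n$ points. This loses at most a factor $2$ and leaves at most $e^{(d+3)n}$ test tensors. Put $\theta:=\sqrt D/n$. Call $\omega$ light if $|T(\omega)|\le\theta$, and heavy otherwise.

\emph{Light indices.} For $|t|\le1$ we have $e^{t\zeta}-1-t\zeta\le t^2e^{|\zeta|}$, so $\Ex e^{t\Xi(\omega)}\le e^{3pt^2}$. Since $p\|T\|^2=D/n$,
\[
\Ex\exp\Big(\pm\theta^{-1}\sum_{\omega\text{ light}}\Xi(\omega)T(\omega)\Big)\le e^{3n}.
\]
With probability at least $1-2e^{-n}$, all light sums thus have modulus at most $(d+7)n\theta=(d+7)\sqrt D$.

\emph{Heavy indices.} Let $B_{jk}$ be the sum of $\delta_\omega|\zeta_\omega|$ over the $\omega$ with $(\omega_i,\omega_{i+1})=(j,k)$. We have $|\Ex\zeta_\omega|\le2$, and the sum of all $|u_jv_k|$ that exceed $\theta$ is at most $1/\theta$. The heavy sum therefore has modulus at most
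\[
2\sqrt D+h,\qquad h:=\sum_{|u_jv_k|>\theta}B_{jk}|u_jv_k| .
\]
For $I,J\subseteq\{1,\dots,n\}$, let $B(I,J):=\sum_{j\in I,k\in J}B_{jk}$. Since $\Ex e^{\delta_\omega|\zeta_\omega|}\le e^{2p}$, we have $\Ex e^{B(I,J)}\le e^{2D|I||J|/n}$. Markov's inequality and union bounds show that, with probability $1-O(n^{-3})$, all $I$ and $J$ satisfy
\begin{equation}\label{eq:disc}
B(I,J)\le6D\min\{|I|,|J|\},\qquad B(I,J)\le\frac{2D}{n}|I||J|+3(|I|+|J|)\log n .
\end{equation}
Indeed, each row or column sum of $B$ exceeds $6D$ with probability at most $n^{-4}$, and the second bound fails with probability at most $(\sum_{l\ge1}n^ln^{-3l})^2$.

For $x,y>0$, let $I_x:=\{j:|u_j|\ge x\}$ and $J_y:=\{k:|v_k|\ge y\}$, so that $\int_0^\infty x|I_x|\,dx=\int_0^\infty y|J_y|\,dy=1/2$. If $|u_jv_k|>\theta$, the rectangle $[|u_j|/2,|u_j|]\times[|v_k|/2,|v_k|]$ has area $|u_jv_k|/4$ and lies in the region $xy>\theta/4$. Hence
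\[
h\le4\iint_{xy>\theta/4}B(I_x,J_y)\,dx\,dy .
\]
Put $\lambda:=\sqrt{D/\log n}$. By the first bound in \eqref{eq:disc}, each of the regions $y\le x/\lambda$ and $x\le y/\lambda$ contributes at most $3D/\lambda$ to the integral. By the second bound, the remaining region contributes at most $2D/(n\theta)+3\lambda\log n$. Thus $h\le44\sqrt{D\log n}$, which proves \eqref{eq:claim}.
\end{proof}

An upper bound is not enough for \eqref{eq:est}, because the largest relative gap could lie between two small singular values. As in the analysis of ratio rules in \cite{AH}, a lower bound is needed too, and here it must be uniform in $X$. Put $\gamma:=1/(16\kappa^4)$.

\begin{lemma}\label{lem:lower}
With probability $1-O(n^{-3})$, we have $\|G_i(\Delta)\|\ge\gamma n/(4\sqrt m)$ for all $X\in\mathcal X$ and all $i$ such that $\|G_i(X-A)\|\ge\gamma$.
\end{lemma}

\begin{proof}
First fix such $X$ and $i$. Block $(j,k)$ of $G_i(Y)$ is $\sum_\omega Y(\omega)K_\omega$, summed over the $N/n^2$ indices with $(\omega_i,\omega_{i+1})=(j,k)$. Here $K_\omega$ is the outer product of a row of $L_{i-1}$ and a column of $R_{i+1}$, so $\|K_\omega\|\lesssim nN^{-1/2}$ by \eqref{eq:hull}. Let $\xi_{jk}$ be the squared norm of block $(j,k)$ of $G_i(\Delta)$. These variables are independent.

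The $\Delta(\omega)$ are independent and centered, and $\Ex\Delta(\omega)^2\ge(X-A)(\omega)^2/(2p)$ because $p\le1/2$. The Cauchy--Schwarz inequality in each block gives
\[
\mu:=\sum_{j,k}\Ex\xi_{jk}\ge\frac1{2p}\sum_\omega(X-A)(\omega)^2\|K_\omega\|^2\ge\frac{n^2}{2pN}\|G_i(X-A)\|^2\ge\frac{\gamma^2n^2}{2m}.
\]
By (A2) and \eqref{eq:hull}, $\Ex\Delta(\omega)^q\lesssim p^{1-q}N^{-q/2}$ for $q=2,4$. Independent centered vectors $z_l$ satisfy $\Ex\|\sum z_l\|^4\le3(\sum\Ex\|z_l\|^2)^2+\sum\Ex\|z_l\|^4$. Hence $\Ex\xi_{jk}^2\lesssim m^{-2}+n^2m^{-3}$. The lower tail inequality for independent nonnegative variables \cite{Maurer} states that
\[
\Pr\Big(\sum\xi_{jk}\le\mu/2\Big)\le e^{-t},\qquad t:=\frac{\mu^2}{8\sum\Ex\xi_{jk}^2},
\]
and the above bounds give $t\gtrsim\min\{n^2,m\}$. Outside this event, $\|G_i(\Delta)\|\ge\gamma n/(2\sqrt m)$.

To make the bound uniform, fix one of the $\lesssim1$ choices of $i$, $r$, and the dimensions of the fiber spaces of $X$. Describe $(X,L_{i-1},R_{i+1})$ by orthonormal bases of these spaces and by the coefficients in those bases. This takes $\lesssim n$ parameters in $[-\kappa,\kappa]$. With probability at least $1-3Ne^{-\sqrt N}$, all $|E(\omega)|$ are at most $\kappa$. The matrix $G_i(\Delta)$ is a polynomial of degree $O(1)$ in the parameters. Since $\kappa\le n$ and $1/p\le N$, it is then $n^{O(1)}$-Lipschitz on the parameter cube.

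Divide the cube into cells of side $n^{-C}$, with $C=C(d)$ so large that $G_i(\Delta)$ varies by at most $\gamma n/(4\sqrt m)$ on each cell. From every cell that contains a parameter vector satisfying the hypotheses, select one deterministically. The logarithm of the number of selected vectors is $\lesssim n\log n$, while $\min\{n^2,m\}\ge\kappa^{b/2}n\log n$ by (A3). For large $b$, a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:sampled}
Assume (A1)--(A3) and let $\tau:=(n/m)^{1/4}$. With probability at least $1-n^{-2}$, every $X\in\mathcal X$ with
\begin{equation}\label{eq:tol}
\|\mathcal P_X\nabla f_\Omega(X)\|\le p\,\kappa^{-d-10}\tau
\end{equation}
has TT-rank $r\le r'$ and satisfies the following for $1\le i<d$.
\begin{enumerate}
\item Exactly $r_i'-r_i$ singular values of $G_i(\nabla f_\Omega(X))$ exceed $p\tau$.
\item If $1\le r_i'-r_i\le s\le\sqrt n$, then the maximizer in \eqref{eq:est} is unique and
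\[
r_i+\tilde r_s\big(G_i(\nabla f_\Omega(X))\big)=r_i' .
\]
\end{enumerate}
On the same event, every stationary point $X$ of the LRTAP with $\min_i\sigma_{r_i}(X\un{i})\ge1/\kappa$ belongs to $\mathcal X$ and satisfies \eqref{eq:tol}.
\end{theorem}

\begin{proof}
We work on the events of Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Put $\eta:=\kappa^{-d-10}\tau$, and let $\varepsilon\lesssim\tau^2\sqrt{\log n}$ be the bound of Lemma~\ref{lem:upper}. By (A3), $\tau\sqrt{\log n}\le\kappa^{-b/4}$. For large $b$ we thus have
\begin{equation}\label{eq:scales}
\kappa^d\varepsilon\le\eta,\qquad 5\eta<\tau\le\gamma^2/\kappa .
\end{equation}
Fix $X$ and $i$, and write
\[
W:=G_i(\Delta),\qquad \hat G:=p^{-1}G_i(\nabla f_\Omega(X))=G_i(X)-G_i(A)+W,\qquad\sigma_j:=\sigma_j(\hat G).
\]

\emph{Correlation.} By \eqref{eq:tol} and $\mathcal P_XX=X$, we have $|\langle X,X-A+\Delta\rangle|\le\eta\|X\|$. Moreover,
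\[
|\langle X,\Delta\rangle|=|\langle G_i(X),W\rangle|\le\sqrt{r_i}\,\varepsilon\|X\|\le\eta\|X\| .
\]
Hence $\langle X,A\rangle/\|X\|\ge\|X\|-2\eta\ge1/(2\kappa)$. By Lemma~\ref{lem:beta}, $G_i(A)$ has rank $r_i'$ and $\sigma_{r_i'}(G_i(A))\ge4\gamma$.

\emph{The gap.} Let $P$ and $P'$ be the orthogonal projectors onto the column and row spaces of $G_i(X)$, and let $H:=(I-P)\hat G(I-P')$. By \eqref{eq:GS} and \eqref{eq:proj}, $\|\hat G-H\|_2\le2\eta$. So $G_i(X)-H$ is within $3\eta$ of $G_i(A)$ in spectral norm. By Weyl's inequality, exactly $r_i'$ of its singular values exceed $3\eta$, and these are at least $4\gamma-3\eta$.

The nonzero singular values of $G_i(X)-H$ are those of $H$ together with the $r_i$ singular values of $Q_i$. The latter are at least $1/\kappa>3\eta$. Therefore $s_i:=r_i'-r_i\ge0$, and passing from $H$ back to $\hat G$ gives
\begin{equation}\label{eq:gap}
\sigma_{s_i+1}\le5\eta,\qquad\sigma_{s_i}\ge4\gamma-5\eta\ge2\gamma\quad\text{if }s_i\ge1 .
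\end{equation}
With \eqref{eq:scales}, this proves the first statement.

\emph{The small singular values.} Let $1\le s_i\le s\le\sqrt n$. Then $\|G_i(X-A)\|\ge\sigma_1-\varepsilon\ge\gamma$, so Lemma~\ref{lem:lower} applies. Put $q:=s+1+r_i+r_i'\lesssim\sqrt n$. As $W$ has at most $\kappa^dn$ rows,
\[
\gamma^2n\tau^4/16\le\|W\|^2\le q\varepsilon^2+\kappa^dn\,\sigma_q(W)^2 .
\]
Here $q\varepsilon^2\lesssim\tau^4\sqrt n\log n$, so for large $b$ this term is at most half of the left-hand side. Since $\rank(\hat G-W)\le r_i+r_i'$, we obtain
\[
\sigma_{s+1}\ge\sigma_q(W)\ge\gamma\tau^2/(6\kappa^{d/2})>0 .
\]

\emph{Comparison of the gaps.} Rule \eqref{eq:est} minimizes $\sigma_{j+1}/\sigma_j$. At $j=s_i$ this ratio is at most $5\eta/(2\gamma)$ by \eqref{eq:gap}. For $j<s_i$ it is at least $\gamma/\kappa$, because $\sigma_1\le\|X-A\|+\varepsilon\le2\kappa$. By \eqref{eq:scales}, $\gamma/\kappa>5\eta/(2\gamma)$. For $s_i<j\le s$ the ratio is at least
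\[
\frac{\sigma_{s+1}}{5\eta}\ge\frac{\gamma\kappa^{20+3d/2}}{30}\,\eta>\frac{5\eta}{2\gamma},
\]
where we used $\gamma^2\kappa^{20+3d/2}\ge\kappa^{16}/256>75$. This proves the second statement.

\emph{Stationary points of the LRTAP.} Let $X$ be such a point. Since $S_l(X)=S_l(A)$, the mode-$l$ fibers of $X$ are linear combinations of those of $A$. Thus $X$ is $\kappa$-incoherent. Also $\|X\|^2=\langle X,A\rangle$ gives $\|X\|\le1$, so $X\in\mathcal X$. Finally, $\mathcal P_X\nabla f_\Omega(X)=p\,\mathcal P_X\Delta$, and \eqref{eq:GS} and \eqref{eq:proj} give $\|\mathcal P_X\Delta\|\le\sqrt{d\kappa^d}\,\varepsilon\le\eta$.
\end{proof}

The first statement also covers the case $r_i=r_i'$, which \eqref{eq:est} cannot report. For fixed $\kappa$, the tolerance in \eqref{eq:tol} is of order $\tau$ after division by $p$, whereas the sampling error is only of order $\tau^2\sqrt{\log n}$. This agrees with the observation in \cite{VOAV} that the optimization can be stopped early.

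Admissible points exist, with the probability stated in the theorem, once $\kappa$ is replaced by $\kappa^d$. Indeed, $A$ has at most $\kappa^d$ coefficients in orthonormal bases of its fiber spaces. Its best rank-one approximation therefore has norm at least $\kappa^{-d/2}$, and the last statement of the theorem applies to it.

\section{Examples}\label{sec:examples}
We first check the assumptions for the model used in the experiments of \cite{VOAV}. Fix $d$ and $r'$, let the cores have independent standard Gaussian entries, and let $n\to\infty$. Then $A=(\Gamma_1\otimes\dots\otimes\Gamma_d)A^0$, where $\Gamma_i$ is an $n\times r_{i-1}'r_i'$ Gaussian matrix and $A^0$ is the fixed tensor whose $i$th core has the $r_{i-1}'r_i'$ matrix units as slices. For $A^0$, each vector $(y^\top A^0_i[j]z)_j$ in the definition of $\beta$ is a Kronecker product of two nonzero vectors, so $\beta(A^0)>0$.

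Since $\Gamma_i^\top\Gamma_i/n\to I$ in probability, polar decompositions show that $N^{-1/2}A$ is the image, under an isometry in each mode, of a tensor of TT-rank $r'$ that tends to $A^0$. The function $\beta$ is invariant under such isometries and continuous at fixed TT-rank. Hence $\beta(A)/\|A\|$ tends to a positive constant. With probability tending to one, all rows of the $\Gamma_i$ have squared norm $O(\log n)$. After normalization, (A1) then holds with $\kappa=O(\log n)$, and so does (A2) for Gaussian noise of any fixed variance. Theorem~\ref{thm:sampled} thus applies with $n(\log n)^{O(1)}$ entries.

The second example shows that a linear number of entries is necessary under (A1), even without noise.

\begin{proposition}\label{prop:lower}
Let $4$ divide $n$, and let $m\le n/2$. For $h\in\{2,4\}$ there is a random tensor $A^{(h)}$ of TT-rank $(h,\dots,h)$ that always satisfies (A1) with $\kappa=4$, such that the two laws of $(\Omega,A^{(h)}_\Omega)$ are within $2(m/n)^2$ in total variation.
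\end{proposition}

\begin{proof}
Identify $\R^h$ with the complex numbers or the quaternions, with standard basis $e_1,\dots,e_h$. Put $c:=e_1+\dots+e_h$ and
\[
T(j_1,\dots,j_d):=h^{-d/2}\langle c,e_{j_1}\cdots e_{j_d}\rangle=\pm h^{-d/2}.
\]
The multiplication map $\Pi_l:(\R^h)^{\otimes l}\to\R^h$ satisfies $\Pi_l\Pi_l^\top=h^{l-1}I$. We have $T\un{l}=h^{-d/2}\Pi_l^\top M\Pi_{d-l}$, where $M$ is the invertible matrix of the form $(u,v)\mapsto\langle c,uv\rangle$. So $T$ has TT-rank $(h,\dots,h)$.

For $y$ and $z$ as in the definition of $\beta$, put $u:=\Pi_{i-1}y$ and $v:=\Pi_{d-i}z$, where $\Pi_0$ is the inclusion of $\R$. Then $y^\top T_i[j]z=h^{-d/2}\langle c,ue_jv\rangle$, $\|u\|\ge h^{(i-2)/2}$, and $\|v\|\ge h^{(d-i-1)/2}$. The norm on $\R^h$ is multiplicative, so the vector $(y^\top T_i[j]z)_j$ has norm $h^{(1-d)/2}\|u\|\|v\|\ge1/h$. Thus $\beta(T)\ge1/h$.

To obtain $A^{(h)}$, apply to $T$ in each mode an $n\times h$ matrix whose rows are the vectors $\sqrt{h/n}\,e_j^\top$, each repeated $n/h$ times, with an independent uniform sign on every row. These matrices are isometries. Hence (A1) holds with $\kappa=4$, and all entries of $A^{(h)}$ are $\pm N^{-1/2}$.

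View each $\omega\in\Omega$ as an edge $(\omega_1,\omega_2)$ of a bipartite multigraph. The expected number of cycles, including pairs of parallel edges, is at most $\sum_{l\ge1}n^{2l}(m/n^2)^{2l}\le2(m/n)^2$. In a forest, the products of the two vertex signs over the edges are independent and uniform. Given such an $\Omega$, the observed entries are therefore independent and uniform on $\{\pm N^{-1/2}\}$ for both values of $h$.
\end{proof}

\section{Conclusion}
For almost every tensor of a given TT-rank, the contracted gradient at any stationary point of the LRTAP reveals as much of the missing rank as its size permits. For the LRTCP, under (A1)--(A3), the largest relative gap identifies the missing rank exactly from a nearly linear number of noisy entries.

Theorem~\ref{thm:sampled} certifies the estimate once a point of $\mathcal X$ satisfying \eqref{eq:tol} is available. It does not bound the cost of finding one, which is conjectured to be high in the worst case with far fewer than $n^{d/2}$ entries \cite{BM}. The constant $b$ has not been optimized, and we do not know whether the factor $\log^2n$ can be reduced.

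\end{document}
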